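\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CCT}{\mathrm{CCT}}
\newcommand{\MAX}{\mathrm{MAX}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf The Sharp Eigenvalue Exponent for the Cauchy Combination Test under Gaussian Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cauchy combination test (CCT) merges $m$ dependent $p$-values and compares the result with a standard Cauchy critical value $t$. Its original high-dimensional theory needs the largest eigenvalue $\lambda_{\max}$ of the correlation matrix to be bounded. Long et al. ({\em Am Stat}, 2023) admitted spiked matrices, but required $m=o(t^{1/2})$. We determine how large the spike can be for equally weighted two-sided $p$-values from jointly normal statistics with absolute correlations at most $\rho\in(0,1)$. Under the constraint $\lambda_{\max}\le(mt)^\kappa$, we show that (i) if $\kappa<1-\rho$, the Cauchy approximation has relative error $O((mt)^{-c})$ for some $c>0$, uniformly in $m$ and $t\ge1$, so that fixed levels are covered; and (ii) if $\kappa>1-\rho$, $m$ grows as a power of $t$ and $(mt)^\kappa\le m$, the worst-case ratio of actual to nominal size tends to exactly $1/(1-\kappa)$. We also show that (iii) the exponent $1-\rho$ is sharp for the standard Gumbel limit of the minimum $p$-value test, and that above it there is a block model in which that test, exactly calibrated, is consistent while the CCT has trivial power.
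\end{abstract}

\section{Introduction}

Global tests are often built from a large number of correlated $p$-values $p_1,\dots,p_m$. Two standard choices for sparse signals are the minimum $p$-value test (MINP) of Tippett (1931) and the Cauchy combination test of Liu and Xie (2020), with statistic
$$\CCT=\sum_{i=1}^m\omega_i\cot(\pi p_i),\qquad \omega_i\ge0,\quad \sum_{i=1}^m\omega_i=1.$$
For independent null $p$-values, $P(\CCT>t)$ equals $\alpha_t=0.5-\arctan(t)/\pi$. Liu and Xie proved that $P(\CCT>t)\sim\alpha_t$ as $t\to\infty$ for pairwise normal statistics. For divergent $m$, they assumed that the correlations stay away from $\pm1$, that the largest eigenvalue of the correlation matrix is bounded, and that $m=o(t^\delta)$ with $\delta<1/2$.

Long et al. (2023) observed that the eigenvalue assumption excludes spiked models. They replaced it by conditions on bivariate tails, with $m=o(t^{\gamma/2})$ for some $\gamma\le1$. Under a separate assumption of decaying correlations, they also studied the Gumbel limit of the MINP and compared the powers of the two tests. This leaves open how large a spike either test can tolerate when $m$ is much larger than $t$, as it is in many applications.

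Later work has gone in several directions. Gui et al. (2025) considered fixed $m$, and Liu (2026) developed second-order expansions. Yang and Xue (2026) allow approximate $p$-values; their Gaussian result needs $m=O(t^\eta)$, with $\eta$ limited by the largest correlation. Ota (2026) found the exact condition for calibration at a fixed level for one-sided $p$-values in the equicorrelated model. For the MINP, Cai et al. (2014) proved the Gumbel limit under bounded eigenvalues, and the condition of Feng et al. (2022) covers a largest eigenvalue of order $m^{o(1)}$. Sharp transitions for the maximum are known in particular models, such as the generalized random energy model (Derrida, 1985; Bovier and Kurkova, 2004) and the sparsely equicorrelated field of Heiny et al. (2026).

In this work, we find the sharp eigenvalue exponent over all jointly normal models with absolute correlations at most $\rho$. Up to a factor $(mt)^{o(1)}$, the critical spike for the two-sided, equally weighted CCT is $(mt)^{1-\rho}$. Below it, no relation between $m$ and $t$ is needed. Above it, we find the exact worst-case size when $m$ is a power of $t$. The main new step is to pass from small groups of statistics to the whole family by a small-set expansion argument, adapted from the work of Arora et al. (2015) on graphs.

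Section 2 states the results and Section 3 discusses their scope. All proofs are in the Technical Details.

\section{Main Results}

Write $\phi$ and $\bar\Phi$ for the standard normal density and survival function. Put $p(z)=2\bar\Phi(|z|)$ and $p_i=p(Z_i)$. Under the global null hypothesis, we assume that:
\begin{enumerate}
\item[(E1)] $(Z_1,\dots,Z_m)^\top\sim N_m(0,R)$, where $R=(\rho_{ij})$ is a correlation matrix, possibly singular.
\item[(E2)] $|\rho_{ij}|\le\rho$ for all $i\ne j$.
\item[(E3)] $\lambda_{\max}(R)\le\lambda$.
\end{enumerate}
Let $\mathcal R_m(\rho,\lambda)$ be the set of correlation matrices satisfying (E2) and (E3). We write $P_R$ for probability under (E1), so that $P_I$ corresponds to independence.

\subsection{Tail null distribution of the CCT for small spikes}

\begin{theorem}\label{th1}
Let $0<\rho<1$, $0\le\kappa<1-\rho$ and $B\ge1$. There are $c,C>0$, depending only on $\rho,\kappa,B$, such that
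$$\left|\frac{P_R(\CCT>t)}{\alpha_t}-1\right|\le C(mt)^{-c}$$
whenever $m\ge1$, $t\ge1$, $\max_i\omega_i\le B/m$ and $R\in\mathcal R_m(\rho,(mt)^\kappa)$.
\end{theorem}

Only the product $mt$ has to be large. In particular, if $\lambda_{\max}(R)\le m^\kappa$, the CCT is asymptotically exact as $m\to\infty$, uniformly over all levels in $(0,1/4]$. Theorem \ref{th1} follows from a comparison with independence, which also applies to one-sided Cauchy scores, reciprocal scores and indicators of small $p$-values.

\begin{theorem}\label{th2}
Let $\rho,\kappa,B$ be as in Theorem \ref{th1}. There are $c,C>0$, depending only on them, with the following property. Let $T=\sum_{i=1}^mh_i(Z_i)$, where each $h_i$ is monotone on $(-\infty,0)$ and on $(0,\infty)$, and $|h_i(z)|\le B/p(z)+B/\{1-p(z)\}$. Then, for every real $N\ge m$, every $R\in\mathcal R_m(\rho,N^\kappa)$ and every real $x$,
$$P_I(T>x+N^{1-c})-\frac{Cm}{N^{1+c}}\le P_R(T>x)\le P_I(T>x-N^{1-c})+\frac{Cm}{N^{1+c}}.$$
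\end{theorem}

\subsection{Tail null distribution of the CCT for large spikes}

The exponent $1-\rho$ cannot be increased, and the cost of exceeding it can be computed exactly.

\begin{theorem}\label{th3}
Let $\omega_i=1/m$ and $0<\rho\le1$. Suppose that $m,t\to\infty$ with $\log t/\log(mt)\to\tau\in(0,1)$. If $1-\rho<\kappa\le1-\tau$, then
$$\sup_{R\in\mathcal R_m(\rho,(mt)^\kappa)}\frac{P_R(\CCT>t)}{\alpha_t}\longrightarrow\frac1{1-\kappa}.$$
\end{theorem}

The restriction $\kappa\le1-\tau$ reflects the trivial bound $\lambda_{\max}(R)\le m$. For $\tau<\rho<1$, Theorems \ref{th1} and \ref{th3} describe a discontinuous transition. The limiting worst-case ratio equals $1$ for $\kappa<1-\rho$, jumps to $1/\rho$, and then no longer depends on $\rho$. For example, take $\rho=1/2$ and $m=t^4$. Every matrix with $\lambda_{\max}\le m^{0.6}$ gives an asymptotically exact test, whereas the worst matrix with $\lambda_{\max}\le m^{0.75}$ multiplies the size by $2.5$ in the limit.

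The lower bound uses independent copies of the equal correlation spiked model of Long et al. (2023).
\begin{itemize}
\item Block spiked model: there are $J$ blocks of size $n$, and $Z_i=\sqrt r\,W_b+\sqrt{1-r}\,\xi_i$ for $i$ in block $b$, where all $W_b$ and $\xi_i$ are independent standard normal variables. The largest eigenvalue is $1+(n-1)r\le n$.
\end{itemize}

\subsection{Comparison between the CCT and the MINP at a fixed level}

The MINP rejects for large values of $\MAX=\max_iZ_i^2$. Theorem \ref{th2} gives its null limit with no ordering of the statistics and no decay of their correlations.

\begin{corollary}\label{cl1}
Let $0<\rho<1$ and $0\le\kappa<1-\rho$. For every real $x$, as $m\to\infty$ and uniformly over $R\in\mathcal R_m(\rho,m^\kappa)$,
$$P_R(\MAX-2\log m+\log\log m\le x)\to\exp(-\pi^{-1/2}e^{-x/2}).$$
\end{corollary}

This range is beyond a direct use of the moment method or of the normal comparison inequality of Berman (1964). In the block model with $r=\rho$ and $n=m^\kappa$, the expected number of pairs in a common block with $p_i,p_j\le1/m$ is $m^{1+\kappa-2/(1+\rho)+o(1)}$. This number and Berman's error bound both diverge once $\kappa>(1-\rho)/(1+\rho)$.

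Above the exponent $1-\rho$, both null approximations can fail at a fixed level.

\begin{theorem}\label{th4}
Let $0<\rho<1$, $1-\rho<\kappa<1$ and $\omega_i=1/m$. Consider the block spiked model with $r=\rho$, $m=nJ\to\infty$ and $n=m^{\kappa+o(1)}$. Put $\sigma=\sqrt{\rho(1-\kappa)}+\sqrt{\kappa(1-\rho)}$, which is less than $1$.

\noindent(i) Under the null hypothesis, $P(\CCT>t)\to0$ for every fixed $t$.

\noindent(ii) Under the null hypothesis, $\MAX\le2\{\sigma^2+o_p(1)\}\log m$.

\noindent(iii) Suppose that $\mu\sqrt{2\log m}$ is added to $Z_1$, where $\sigma<\mu<1$. If both tests use their exact null critical values at a fixed level $\alpha\in(0,1)$, the power of the MINP tends to $1$ and that of the CCT tends to $\alpha$.
\end{theorem}

Part (ii) is the known behavior of the two-level generalized random energy model; we include a short proof for completeness. Part (iii) shows that the power ordering put forward by Long et al. (2023) does not extend to exactly calibrated tests in these spiked models. Chen (2022) described a different loss of power, caused by mixing small and large $p$-values.

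\section{Discussion}

For jointly normal statistics satisfying (E2), the bounded eigenvalue assumption can be relaxed to $\lambda_{\max}\le(mt)^\kappa$ for every $\kappa<1-\rho$, and for no $\kappa>1-\rho$. Above this exponent the CCT can err in either direction. It can be anticonservative at very small levels, and its size can tend to zero at fixed levels.

The results have limitations. Assumption (E1) is stronger than pairwise normality, so Theorem \ref{th1} does not contain the copula results of Long et al. (2023). The exponent $c$ in our proof is of order $(1-\rho-\kappa)^4$, which is too small to give useful numerical bounds. We do not treat the boundary $\kappa=1-\rho$, the worst-case constant above it when $t=m^{o(1)}$, or the power comparison below it.

\section*{Technical Details}

Constants $C$ may change from line to line and depend only on parameters that are held fixed. The variables $W,\xi$ are independent standard normal, and $G$ is a standard normal vector. We use five standard facts.
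\begin{enumerate}
\item[(F1)] If two centered normal vectors have equal variances and entrywise ordered covariances, the expectations of any bounded continuous supermodular function are ordered in the same way (Slepian, 1962; M\"uller, 2001). A convex function of a sum of nondecreasing functions of the individual coordinates is supermodular.
\item[(F2)] If $g(w)=Ey(\sqrt\rho\,w+\sqrt{1-\rho}\,\xi)$ and $\theta>0$, then $\|g(W)\|_{1+\theta}\le\|y(W)\|_{1+\rho\theta}$ (Nelson, 1973).
\item[(F3)] If $\Gamma$ is $\ell$-Lipschitz, then $Ee^{s\Gamma(G)}\le\exp\{sE\Gamma(G)+s^2\ell^2/2\}$ for all real $s$.
\item[(F4)] Let $\mathrm{KL}(X)$ be the relative entropy of the law of $X$ with respect to that of $G$. If $X$ is independent of $G$ and $0<\theta<1$, then $\mathrm{KL}(\theta X+\sqrt{1-\theta^2}\,G)\le\theta^2\,\mathrm{KL}(X)$.
\item[(F5)] Put $Q(X;h)=\sup_xP(x\le X\le x+h)$. For independent $X_i$, $Q(\sum_iX_i;h)\le C[\sum_i\{1-Q(X_i;h)\}]^{-1/2}$ with $C$ absolute (Rogozin, 1961).
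\end{enumerate}
Facts (F3) and (F4) follow from the Gaussian logarithmic Sobolev inequality; see Bakry et al. (2014, Chapter 5).

We also need three lemmas. The first combines the trace argument of Arora et al. (2015) with the orientation bound of Hayes (2006).

\begin{lemma}\label{le1}
Let $N\ge1$, $0\le\kappa\le1$ and $0<\delta<1$. Let $K$ be a symmetric $n\times n$ matrix with nonnegative entries and row sums at most $1$. Suppose that every nonempty index set $S$ with $|S|\le N^{\kappa+\delta}$ contains an $i$ with $\sum_{j\in S}K_{ij}\le N^{-\delta}$. Then every $n\times n$ correlation matrix $A$ with $\lambda_{\max}(A)\le2N^\kappa$ satisfies
$$n^{-1}\tr(KA)\le10N^{-\delta^2/6}.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le1}]
Put $\ell=N^{\kappa+\delta}$ and let $|S|\le\ell$. Order $S$ by repeatedly removing an index supplied by the hypothesis. In this order, the principal submatrix $K_S$ equals $U+U^\top$, where $U$ is nonnegative and upper triangular, with row sums at most $N^{-\delta}$ and column sums at most $1$. The spectral norm of $U$ is therefore at most $N^{-\delta/2}$. Since also $\|K\|\le1$, we have $\|K_S\|\le\gamma:=\min(1,2N^{-\delta/2})$.

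Let $f$ be a nonnegative vector whose entries sum to at most $1$. The same is then true of $Kf$. The set $S=\{j:f_j+(Kf)_j>2/\ell\}$ has at most $\ell$ elements, and the restrictions of $f$ and $Kf$ to its complement have Euclidean norm at most $\sqrt{2/\ell}$. Hence $\|Kf\|\le\gamma\|f\|+3\ell^{-1/2}$. Iterating this $k$ times from each coordinate vector gives
$$n^{-1}\tr(K^{2k})\le(\gamma^k+3k\ell^{-1/2})^2.$$

Let $K$ have eigenvalues $\sigma_a$ and orthonormal eigenvectors $u_a$. The numbers $w_a=u_a^\top Au_a/n$ lie in $[0,2N^\kappa/n]$ and sum to $1$. By Jensen's inequality and $3k\le3^k$,
$$n^{-1}\tr(KA)=\sum_aw_a\sigma_a\le\Big(\sum_aw_a\sigma_a^{2k}\Big)^{1/(2k)}\le(2N^\kappa)^{1/(2k)}\big(\gamma+3\ell^{-1/(2k)}\big).$$
With $k=\lceil2/\delta\rceil\le3/\delta$, the right side is at most $4N^{-\delta/4}+6N^{-\delta^2/6}$.
\end{proof}

For $M\ge2$, define
$$Y_i=\min\Big(M,\frac1{p_i}\Big),\quad Y_i'=\min\Big(M,\frac1{1-p_i}\Big),\quad U_i=Y_i+Y_i',\quad V=\sum_{i=1}^mU_i.$$
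Note that $EU_i=2(1+\log M)$.

\begin{lemma}\label{le2}
Let $0<\rho<1$, $0\le\kappa<1-\rho$, $\theta=(1-\rho-\kappa)/3$ and $c_0=\theta^4/13$. Assume (E1) and (E2). If $M\ge M_0(\rho,\kappa)$, every $m\times m$ correlation matrix $A$ with $\lambda_{\max}(A)\le M^\kappa$ satisfies
$$\sum_{i\ne j}|A_{ij}|\,E\frac{U_iU_j}{M+V}\le mM^{-c_0}.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le2}]
{\em Step 1.} We show that
\begin{equation}\label{local}
\sum_{i,j\in S,\ i\ne j}E\frac{U_iU_j}{M+V}\le C|S|M^{-\theta^2}\qquad\text{if }|S|\le M^{\kappa+\theta}.
\end{equation}
Let $y(z)=\min[M,1/\{2\bar\Phi(z)\}]$, a continuous nondecreasing function. List the $n=2|S|$ variables $y(\pm Z_i)$, $i\in S$, as $y_1,\dots,y_n$, and call their sum $\Sigma$. With the convex function $\varphi(v)=v^2/(M+v)$, put
$$\Psi=\varphi(\Sigma)-\sum_a\varphi(y_a)=\sum_a\frac{M}{M+y_a}\cdot\frac{y_a(\Sigma-y_a)}{M+\Sigma}.$$
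Since $Y_i=y(|Z_i|)$, $y_a\le M$ and $\Sigma\le2V$, we have
$$\frac14\sum_{i,j\in S,\ i\ne j}\frac{Y_iY_j}{M+V}\le\Psi\le\sum_ay_a\Big(\frac{\Sigma-y_a}M\Big)^\theta,$$
where the second inequality uses $\min(1,v)\le v^\theta$.

All correlations among the variables $\pm Z_i$ are at most $\rho$, and $E\varphi(y_a)$ depends only on a marginal law. By (F1), $E\Psi$ can only increase if these variables are replaced by $\sqrt\rho\,W+\sqrt{1-\rho}\,\xi_a$ with independent $\xi_a$. Conditioning on $W$ and using Jensen's inequality, we get
$$E\Psi\le n(n/M)^\theta E\{g(W)^{1+\theta}\},$$
with $g$ as in (F2). Because $\bar\Phi(W)$ is uniform, $E\{y(W)^{1+\rho\theta}\}\le CM^{\rho\theta}$. Thus (F2) gives $E\{g(W)^{1+\theta}\}\le CM^{\theta(\rho+\theta)}$, and
$$E\Psi\le C|S|\big(|S|M^{\rho+\theta-1}\big)^\theta\le C|S|M^{-\theta^2}.$$

For the remaining terms, $U_iU_j-Y_iY_j\le U_iY_j'+Y_i'U_j$. Given $Z_i$, the density of $Z_j$ is at most $(1-\rho^2)^{-1/2}$, and $1/\{1-p(z)\}\le C(1+1/|z|)$. Hence $E(Y_j'\mid Z_i)\le C\log M$. These terms contribute at most $C|S|^2(\log M)^2/M$. As $|S|/M\le M^{-\rho-2\theta}$, inequality (\ref{local}) follows.

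{\em Step 2.} Set $K_{ii}=0$ and $K_{ij}=E\{U_iU_j/(M+V)\}/EU_1$ for $i\ne j$. This matrix is symmetric with row sums at most $1$. Since $EU_1\to\infty$ with $M$, (\ref{local}) shows that it satisfies the hypothesis of Lemma \ref{le1} with $N=M$ and $\delta=\theta^2$ when $M$ is large.

The entrywise square of $A$ is a correlation matrix by the Schur product theorem. Its row sums are $(A^2)_{ii}\le\lambda_{\max}(A)$, so its largest eigenvalue is at most $M^\kappa$. The Cauchy--Schwarz inequality and Lemma \ref{le1} give
$$\frac1m\sum_{i,j}K_{ij}|A_{ij}|\le\Big(\frac1m\sum_{i,j}K_{ij}A_{ij}^2\Big)^{1/2}\le4M^{-\theta^4/12}.$$
Multiplying by $mEU_1$ proves the lemma.
\end{proof}

Write $X(z)=\cot\{\pi p(z)\}$ and $X_i=X(Z_i)$, with positive and negative parts $X^+$ and $X^-$. Ota (2026) studied a one-sided version of the conditional mean in the next lemma.

\begin{lemma}\label{le3}
Fix $0<r<1$. For $0<M\le\infty$, the function
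$$g_M(w)=E\min\{M,X^+(\sqrt r\,w+\sqrt{1-r}\,\xi)\}$$
is even and nondecreasing in $|w|$. If $w\to\infty$ and $\liminf2w^{-2}\log M>1/r$, then
$$g_M(w)\sim\frac{w}{2\pi r\phi(w)}\sim\frac1{\pi rp(w)}.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le3}]
The first claim holds because $X^+(z)$ is nondecreasing in $|z|$ and $|\sqrt r\,w+\sqrt{1-r}\,\xi|$ is stochastically increasing in $|w|$. By the symmetry of the bivariate normal density,
$$\phi(w)g_M(w)=r^{-1/2}E\big[\min\{M,X^+(\zeta)\}\phi(\zeta)\big],\qquad\zeta=(w+\sqrt{1-r}\,\xi)/\sqrt r.$$
Mills' ratio gives $X^+(z)\phi(z)\le C(1+|z|)$, and $X^+(z)\phi(z)\sim z/(2\pi)$ as $z\to\infty$. For fixed $\xi$ we have $\log X^+(\zeta)\sim w^2/(2r)$, so the truncation is eventually inactive. Divide by $w$ and apply dominated convergence.
\end{proof}

We now prove the comparison theorem and its two consequences.

\begin{proof}[Proof of Theorem \ref{th2}]
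Put $c=c_0/6$, $M=N^{1+2c}$ and $D=N^{1-c}$. By enlarging $C$, we may assume that $N$ is large.

{\em Step 1.} We smooth the event $\{T>x\}$.

Let $\tilde h_i$ be $h_i$ truncated to $[-BM,BM]$, and let $\tilde T=\sum_i\tilde h_i(Z_i)$. Then $|\tilde h_i(Z_i)|\le BU_i$, and $\tilde T=T$ on $\{V<M\}$. Under any correlation matrix, Markov's inequality gives $P(V\ge M)\le CmN^{-1-c}$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and define
$$F(Z)=\Theta(\tilde T,V),\qquad\Theta(a,v)=\chi\Big(\frac{a-x}D\Big)\chi\Big(2-\frac vM\Big).$$
Then
$$P(T>x+D)-P(V\ge M)\le EF\le P(T>x)+P(V\ge M).$$
It therefore suffices to prove $|E_RF-E_IF|\le CmN^{-1-c}$ uniformly in $x$.

{\em Step 2.} We interpolate between $I$ and $R$.

Let $Z(s)=\sqrt s\,Z+\sqrt{1-s}\,(\xi_1,\dots,\xi_m)^\top$, with independent standard normal $\xi_i$. For $s<1$ its density $\phi_s$ satisfies $\partial_s\phi_s=\sum_{i<j}\rho_{ij}\partial_i\partial_j\phi_s$ (Plackett, 1954). Writing $\phi_s$ as a convolution with the $N_m(0,(1-s)I)$ density and differentiating that factor, we obtain
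$$(1-s)\frac d{ds}EF(Z(s))=\sum_{i<j}\rho_{ij}E\{\xi_i\xi_jF(Z(s))\}.$$
Define $F^i$ by omitting the $i$-th terms from $\tilde T$ and $V$, and $F^{ij}$ by omitting both the $i$-th and the $j$-th terms. Each of $F^i,F^j,F^{ij}$, evaluated at $Z(s)$, is free of $\xi_i$ or of $\xi_j$. We may thus replace $F$ on the right by $\Delta_{ij}=F-F^i-F^j+F^{ij}$.

The second derivatives of $\Theta$ are bounded by $C/D^2$, so $|\Delta_{ij}|\le CU_iU_j/D^2$. Moreover, $\Delta_{ij}=0$ unless $V-U_i-U_j<2M$, in which case $V<6M$. Hence
$$|\Delta_{ij}|\le\min\Big(2,\ \frac{CM}{D^2}\cdot\frac{U_iU_j}{M+V}\Big).$$
Also, $E(|\xi_i\xi_j|;|\xi_i\xi_j|>10\log N)\le CN^{-5}$. The vector $Z(s)$ satisfies (E1) and (E2), so Lemma \ref{le2} with $A=R$ gives
$$(1-s)\Big|\frac d{ds}EF(Z(s))\Big|\le\frac{CM\log N}{D^2}\,mM^{-c_0}+\frac{Cm^2}{N^5}\le CmN^{-1-2c}\log N.$$
Integrating up to $s_0=1-N^{-10}$ yields $|EF(Z(s_0))-E_IF|\le CmN^{-1-c}$.

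{\em Step 3.} We compare $Z(s_0)$ with $Z$.

The sum and the difference of $Z_i$ and $Z_i(s_0)$ are independent. The sum has bounded density, and the difference has standard deviation at most $2N^{-5}$. Any given point therefore lies between the two variables with probability at most $CN^{-5}$. As functions of $Z_i$, both $\tilde h_i$ and $U_i$ have total variation at most $CM$, and $\Theta$ is $C/D$-Lipschitz. Thus $E|F(Z(s_0))-F(Z)|\le CmMD^{-1}N^{-5}\le CmN^{-1-c}$.
\end{proof}

\begin{proof}[Proofs of Theorem \ref{th1} and Corollary \ref{cl1}]
Apply Theorem \ref{th2} with $h_i=m\omega_iX$ and $N=x=mt$. Under independence, $T/m$ is standard Cauchy. For large $N$, replacing $t$ by $t(1\pm N^{-c})$ changes $\alpha_t$ by at most $CN^{-c}/t$, while $\alpha_t\ge1/(4t)$ for $t\ge1$. This proves Theorem \ref{th1}, bounded $N$ being absorbed into $C$.

Next, fix $v>0$ and take $N=x=m\ge2$ and $h_i(z)=2m\,1\{p(z)\le v/m\}$. The three events in Theorem \ref{th2} all equal $\{\min_ip_i\le v/m\}$. Hence $P_R(m\min_ip_i>v)\to e^{-v}$ uniformly in $R$. The corollary follows because $mp(z)\to\pi^{-1/2}e^{-x/2}$ when $z^2=2\log m-\log\log m+x$.
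\end{proof}

Next, we turn to large spikes.

\begin{proof}[Proof of Theorem \ref{th3}]
Put $N=mt$ and $L=\log N$, and recall that $\alpha_t\sim1/(\pi t)$. There are four steps.

{\em Step 1.} We prove the lower bound.

Fix $r\in(1-\kappa,\rho)$, $\kappa'\in(1-r,\kappa)$, $\nu\in((1-\kappa')/r,1)$ and $\epsilon>0$. Take the block model with $n=\lfloor N^{\kappa'}\rfloor$ and $J=\lfloor m/n\rfloor$, and let the leftover coordinates be independent. Its matrix lies in $\mathcal R_m(\rho,N^\kappa)$, and $nJ\sim m$ because $\kappa'<1-\tau$.

Let $M=N^\nu$, and define $w_0>0$ by $p(w_0)=n/\{(1+3\epsilon)\pi rN\}$. Then $w_0^2/2\sim(1-\kappa')L$. By Lemma \ref{le3}, for large $N$ we have $ng_M(w)\ge(1+2\epsilon)N$ whenever $|w|\ge w_0$.

Condition on $W_1,\dots,W_J$, and suppose that $|W_b|\ge w_0$ for some $b$. The sum of $\min(M,X_i^+)$ over that block has mean at least $(1+2\epsilon)N$ and variance at most $M$ times its mean. By Chebyshev's inequality, it exceeds $(1+\epsilon)N$ with probability $1-O(M/N)$. The conditional density of every $Z_i$ is bounded, so $\min(X_i^-,\epsilon N)$ has conditional mean at most $CL$. By Markov's inequality, $\sum_{i=1}^mX_i^-<\epsilon N$ with probability $1-O(L/t)$. Therefore
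$$P(\CCT>t)\ge\{1-o(1)\}\big[1-\{1-p(w_0)\}^J\big]\sim\frac1{(1+3\epsilon)\pi rt}.$$
Let $\epsilon\downarrow0$ and $r\downarrow1-\kappa$.

{\em Step 2.} We bound the tail in terms of convex functions of one variable.

From now on, consider any sequence of correlation matrices with $\lambda_{\max}(R)\le N^\kappa$. Put $n=2m$, $\bar z=\sqrt{2L}$ and $x=\pi t$. Represent the $n$ variables $\pm Z_i$ as $v_1^\top G,\dots,v_n^\top G$, with unit vectors $v_i$. Their Gram matrix $A$ has $\lambda_{\max}(A)\le2N^\kappa$.

The hazard rate $\eta=\phi/\bar\Phi$ is increasing, and $z\le\eta(z)\le z+1$ for $z\ge0$. Let $y=1/\bar\Phi$ on $(-\infty,\bar z]$, and continue $\log y$ along its tangent line beyond $\bar z$. Define
$$H(g)=\frac1n\sum_{i=1}^ny(v_i^\top g).$$
Then $\log H$ is nonnegative, convex, continuously differentiable and $(\bar z+1)$-Lipschitz, and
$$EH(G)\le\log y(\bar z)+\eta(\bar z)\int_0^\infty e^{s-s^2/2}ds\le CL.$$
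Chernoff's bound for $w\le\bar z$, together with $\eta(\bar z)\ge\bar z$, shows that
\begin{equation}\label{chernoff}
e^{zw-z^2/2}\le y(w)\qquad\text{for all real }w\text{ and }0\le z\le\bar z.
\end{equation}

Outside an event of probability at most $n\bar\Phi(\bar z)=o(1/t)$, we have $v_i^\top G\le\bar z$ for all $i$. Then $\pi\,\CCT\le H(G)$, because $\cot(\pi p)\le1/(\pi p)$. The terms with $v_i^\top G\le0$ contribute at most $2$ to $H(G)$. It follows that
$$\Big(1-\frac2x\Big)P(\CCT>t)\le\frac1n\sum_iE\Big\{\frac{y(v_i^\top G)}{H(G)};\ 0<v_i^\top G\le\bar z,\ H(G)>x\Big\}+o(1/t).$$
Let $G_i=G-(v_i^\top G)v_i$, which is independent of $v_i^\top G$. For $0\le u\le1$, put
$$f_i(u)=L^{-1}\log H(G_i+u\bar zv_i),\qquad\psi_i(u)=L^{-1}E\log H(G+u\bar zv_i),$$
and let $\tau_N=L^{-1}\log x\to\tau$. Integrate over $v_i^\top G=u\bar z$, using $y\phi=\eta\le\bar z+1$ on $[0,\bar z]$. This gives
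\begin{equation}\label{reduce}
\pi t\,P(\CCT>t)\le\frac{1+o(1)}n\sum_iEI_i+o(1),
\end{equation}
where
$$I_i=2L\int_0^1e^{-L\{f_i(u)-\tau_N\}}1\{f_i(u)>\tau_N\}\,du\le2L.$$

For large $N$, the functions $f_i$ and $\psi_i$ are convex and $3$-Lipschitz, and $0\le\psi_i(0)\le L^{-1}\log(CL)$. Replacing $G_i$ by $G$ changes $Lf_i(u)$ by at most $(\bar z+1)|v_i^\top G|$. Applying (F3) on a finite grid, we find that for each fixed $\epsilon>0$ there is $c_\epsilon>0$ such that, uniformly in $i$,
\begin{equation}\label{conc}
P\Big(\sup_{0\le u\le1}|f_i(u)-\psi_i(u)|>\epsilon\Big)=O(N^{-c_\epsilon}).
\end{equation}

{\em Step 3.} We show that the eigenvalue bound forces most $\psi_i$ to be steep.

Put $d=1-\tau-\kappa\ge0$. Fix $a>0$, $b<2(a+d)$ and $0<u<u+h\le1$. We claim that
\begin{equation}\label{claim}
\mathcal B=\{i:\psi_i(u)\ge a,\ \psi_i(u+h)-\psi_i(u)\le bh\}\quad\text{has }o(n)\text{ elements.}
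\end{equation}
Suppose instead that $|\mathcal B|\ge\beta n$ along a subsequence, with $\beta>0$. Let $z=u\bar z$ and $e_i(g)=\exp(zv_i^\top g-z^2/2)$, which is the density of $G+zv_i$ with respect to $G$. By (\ref{chernoff}), $\Lambda_S:=n^{-1}\sum_{j\in S}e_j\le H$ for every $S$. Define
$$K_{ij}=\frac1nE\frac{e_i(G)e_j(G)}{H(G)}\quad(i,j\in\mathcal B),\qquad K_{ij}=0\quad\text{otherwise.}$$
For $i\in\mathcal B$ and $S\subset\mathcal B$, we have $\sum_{j\in S}K_{ij}=E\{(\Lambda_S/H)(G+zv_i)\}\le1$.

Let $w=n^{-1}\sum_{i\in\mathcal B}e_i(G)v_i$. For $i\in\mathcal B$ and large $N$, convexity gives $\psi_i'(u)\ge\{\psi_i(u)-\psi_i(0)\}/u\ge a/2$. Hence
$$(\bar z+1)E\|w\|\ge E\{w^\top\nabla\log H(G)\}=\frac L{n\bar z}\sum_{i\in\mathcal B}\psi_i'(u)\ge\frac{\beta aL}{2\bar z}.$$
So $E\|w\|\ge\beta a/6$, and the Cauchy--Schwarz inequality gives
$$n^{-1}\tr(KA)=E\frac{\|w\|^2}{H(G)}\ge\frac{(E\|w\|)^2}{EH(G)}\ge\frac1{CL}.$$
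Fix $\delta\in(0,1)$. For large $N$ the conclusion of Lemma \ref{le1} fails. There is therefore a nonempty set $S$, necessarily contained in $\mathcal B$, such that $|S|\le N^{\kappa+\delta}$ and
$$E\{(\Lambda_S/H)(G+zv_i)\}>N^{-\delta}\qquad\text{for every }i\in S.$$
The function $\Gamma=\log(\Lambda_S/H)$ is nonpositive, with Lipschitz constant at most $2\bar z+1\le3\sqrt L$. By (F3), for $i\in S$,
$$N^{-\delta}\le Ee^{\sqrt\delta\,\Gamma(G+zv_i)}\le\exp\{\sqrt\delta\,E\Gamma(G+zv_i)+9\delta L/2\},$$
so that $E\Gamma(G+zv_i)\ge-6\sqrt\delta\,L$.

Let $\iota$ be uniform on $S$ and independent of $G$, and put $\mathcal D(s)=L^{-1}\mathrm{KL}(G+s\bar zv_\iota)$. Let $\bar\psi$ be the average of $\psi_i$ over $S$, and let
$$q=L^{-1}\log(n/|S|)\ge d-\delta-o(1).$$
The density of $G+zv_\iota$ with respect to $G$ is $(n/|S|)\Lambda_S$. The bound on $E\Gamma$, and (\ref{chernoff}) applied at $(u+h)\bar z$, give respectively
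$$\mathcal D(u)\ge\bar\psi(u)+q-6\sqrt\delta,\qquad\mathcal D(u+h)\le\bar\psi(u+h)+q.$$
On the other hand, (F4) with $\theta=u/(u+h)$ gives
$$\mathcal D(u+h)\ge(1+h/u)^2\mathcal D(u)\ge(1+2h)\mathcal D(u).$$
Since $S\subset\mathcal B$, these three inequalities imply
$$bh\ge\bar\psi(u+h)-\bar\psi(u)\ge2h(a+d-\delta)-18\sqrt\delta-o(1).$$
For small $\delta$ this contradicts $b<2(a+d)$, which proves (\ref{claim}).

{\em Step 4.} We complete the upper bound.

Fix $0<a<\tau$ and $0<b<2(a+d)$. Choose $h$ such that $1/h$ is an integer and $a+7h<\tau$, and let $0<\epsilon<h\min(a,b)/4$. By (\ref{conc}) and $I_i\le2L$, the event in (\ref{conc}) contributes $o(1)$ to $EI_i$, uniformly in $i$. We work on its complement and take $N$ large.

Let $u_i$ be the first point of $\{h,2h,\dots,1-h\}$ at which $\psi_i\ge a$. If there is none, then $f_i\le a+4h<\tau_N$ on $[0,1]$ and $I_i=0$. Otherwise $f_i\le a+7h<\tau_N$ on $[0,u_i+h]$. On $[u_i+h,1]$, convexity gives $f_i'\ge s_i-2\epsilon/h$, where
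$$s_i=\{\psi_i(u_i+h)-\psi_i(u_i)\}/h\ge\psi_i'(u_i)\ge a/2.$$
Taking $f_i(u)$ as the variable of integration, we obtain $I_i\le2/(s_i-2\epsilon/h)$.

This bound is uniformly finite. By (\ref{claim}), applied at each of the finitely many grid points, only $o(n)$ indices have $s_i\le b$. Hence (\ref{reduce}) yields
$$\limsup\pi t\,P(\CCT>t)\le\frac2{b-2\epsilon/h}.$$
Let $\epsilon\downarrow0$, then $b\uparrow2(a+d)$, and finally $a\uparrow\tau$. The bound tends to $1/(\tau+d)=1/(1-\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
The number $\sigma$ is the inner product of the distinct unit vectors $(\sqrt\rho,\sqrt{1-\rho})$ and $(\sqrt{1-\kappa},\sqrt\kappa)$, so $\sigma<1$. Put $L=\log m$ and $w_1=\sqrt{2\log J}$, and let $b(i)$ be the block containing $i$. The event $\mathcal E=\{\max_b|W_b|\le w_1\}$ has probability tending to $1$.

(i) With $M=m\sqrt L$, define
$$S^+=\frac1m\sum_i\min(M,X_i^+)1\{|W_{b(i)}|\le w_1\},\qquad S^-=\frac1m\sum_i\min(m,X_i^-).$$
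Since $P(\max_iX_i>M)\to0$, we have $\CCT\le S^+-S^-$ with probability tending to $1$. By Lemma \ref{le3},
$$ES^+\le\int_{-w_1}^{w_1}g_\infty(w)\phi(w)\,dw\sim\frac{w_1^2}{2\pi\rho}\sim\frac{(1-\kappa)L}{\pi\rho}.$$
Conditioning on $W_1,\dots,W_J$ and using $g_\infty(w_1)=O(Jw_1)$ gives
$$\operatorname{var}(S^+)\le\{M/m+g_\infty(w_1)/J\}ES^+=O(L^{3/2}).$$
Each $X_i$ is standard Cauchy, so $ES^-\sim L/\pi$. Different blocks are independent, and within a block the density of $Z_j$ given $Z_i$ is bounded. Thus $\operatorname{var}(S^-)\le CL+CnL^2/m=O(L)$. By Chebyshev's inequality,
$$\CCT\le\Big\{\frac{1-\kappa}\rho-1+o_p(1)\Big\}\frac L\pi,$$
which tends to $-\infty$ in probability.

(ii) Put $s=\sqrt{2\log n/(1-\rho)}$. Since $\kappa+\rho>1$, we have $s\sqrt\rho\ge w_1$ for large $m$. On $\{W\le w_1\}$, it follows that $s\sqrt\rho\,W\le(s\sqrt\rho-w_1)w_1+w_1W$. Hence
$$E(e^{\pm sZ_i};\mathcal E)\le(n/J)\,e^{s\sqrt\rho\,w_1}.$$
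With $z=\sqrt\rho\,w_1+(1-\rho)s+1\sim\sigma\sqrt{2L}$, Markov's inequality and a union bound give $P(\max_i|Z_i|>z,\ \mathcal E)\le2e^{-s}\to0$.

(iii) By (ii), the exact critical value of $\MAX$ is at most $2\{\sigma^2+o(1)\}L$. Under the alternative, $\MAX\ge2\{\mu^2+o_p(1)\}L$, so the MINP is consistent.

For the CCT, fix $\nu\in(\mu^2,1)$ and put $h=m^\nu$. With probability tending to $1$, adding the signal changes $\sum_iX_i$ by at most $h$. It suffices to show that $Q(\sum_iX_i;2h)\to0$ under the null hypothesis. With probability tending to $1$, at least half of the blocks have $|W_b|\le1$. Given $W_1,\dots,W_J$, the $X_i$ are independent, and in those blocks each of the events $\{X_i<-2h\}$ and $\{X_i>0\}$ has probability at least $1/(Ch)$. No interval of length $2h$ meets both ranges. By (F5), the conditional concentration function of the sum is then at most $C\sqrt{h/m}\to0$.
\end{proof}

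\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Arora, S., Barak, B., and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. {\em J. ACM}, 62(5), Article 42.

Bakry, D., Gentil, I., and Ledoux, M. (2014). {\em Analysis and Geometry of Markov Diffusion Operators}. Springer.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. {\em Ann. Math. Statist.}, 35, 502--516.

Bovier, A., and Kurkova, I. (2004). Derrida's generalised random energy models 1: models with finitely many hierarchies. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 40, 439--480.

Cai, T. T., Liu, W., and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. {\em J. R. Stat. Soc. B}, 76, 349--372.

Chen, Z. (2022). Robust tests for combining $p$-values under arbitrary dependency structures. {\em Sci. Rep.}, 12, 3158.

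Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. {\em J. Physique Lett.}, 46, 401--407.

Feng, L., Jiang, T., Li, X., and Liu, B. (2022). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. arXiv:2205.01638.

Gui, L., Jiang, Y., and Wang, J. (2025). Aggregating dependent signals with heavy-tailed combination tests. {\em Biometrika}; arXiv:2310.20460.

Hayes, T. P. (2006). A simple condition implying rapid mixing of single-site dynamics on spin systems. {\em Proc. 47th IEEE FOCS}, 39--46.

Heiny, J., Jiang, T., Pham, T., and Qi, Y. (2026). Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306.

Liu, T. (2026). Copula geometry and second-order calibration of heavily right aggregation. arXiv:2609.29658.

Liu, Y., and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. {\em J. Am. Stat. Assoc.}, 115, 393--402.

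Long, M., Li, Z., Zhang, W., and Li, Q. (2023). The Cauchy combination test under arbitrary dependence structures. {\em Am. Stat.}, 77, 134--142; arXiv:2107.06040.

M\"uller, A. (2001). Stochastic ordering of multivariate normal distributions. {\em Ann. Inst. Statist. Math.}, 53, 567--575.

Nelson, E. (1973). The free Markoff field. {\em J. Funct. Anal.}, 12, 211--227.

Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. {\em Biometrika}, 41, 351--360.

Rogozin, B. A. (1961). An estimate for concentration functions. {\em Theory Probab. Appl.}, 6, 94--97.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. {\em Bell Syst. Tech. J.}, 41, 463--501.

Tippett, L. H. C. (1931). {\em The Methods of Statistics}. Williams and Norgate.

Yang, H., and Xue, L. (2026). Asymptotic theory for combining dependent $p$-values for global hypothesis testing. arXiv:2609.30744.

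}

\end{document}
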